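# Reflected Newton Pursuit: the Optimal Sparsity Cost of Quadratic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton-type greedy methods attack a sparsity-constrained convex problem through a sequence of sparse quadratic problems. Their known guarantees are local or concern stationary points, while the global guarantees of first-order methods enlarge the support by the condition number. We determine how much sparsity it costs to replace a convex function by quadratic models. We propose the Reflected Newton Pursuit (RNP) method, in which a short run of sparse Newton steps produces both a sparse candidate and a cutting plane. If the Hessian stays between $H$ and $\chi H$, RNP reaches the best $k$-sparse value to any accuracy with $\lceil\chi\rceil k$ non-zeros, however ill-conditioned $H$ is. For logistic regression with arbitrary data and margins bounded by $b$, it uses $\lceil 12b+6\rceil k$ non-zeros, although the curvature varies exponentially in $b$. For restricted Lipschitz Hessians we also obtain global convergence with a quadratic final rate and no error floor. Finally, we prove matching lower bounds. In particular, improving the factor $\lceil\chi\rceil$ by any fixed amount requires $p^{\Omega(k)}$ queries in dimension $p$, even with derivatives of all orders and unlimited computation.

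## 1. Introduction

Many problems in high-dimensional learning take the form

$$f_k^*:=\min_{x\in\Omega_k}f(x),\qquad \Omega_k:=\{x\in\Omega:\|x\|_0\le k\},\tag{1}$$

where $f$ is smooth and convex, and $\Omega\subset\mathbb R^p$ is a compact convex set, such as a ball, with $\Omega_k\neq\emptyset$. The problem is already NP-hard for least squares [14]. It is therefore usual to ask for an $Nk$-sparse vector $x$ with $f(x)\le f_k^*+\epsilon$. We call $N$ the *overhead*.

For first-order methods the overhead is governed by the restricted condition number $\kappa$. It is $O(\kappa\log(1/\epsilon))$ for forward selection [17], $O(\kappa^2)$ for iterative hard thresholding [10], and $O(\kappa)$ with adaptive regularization [3, 4]. Under a Small-Set Expansion hypothesis, no polynomial-time method achieves a smaller power of $\kappa$, even for least squares [12].

Yuan and Liu [20] introduced a second-order alternative, Newton Greedy Pursuit (NTGP). It repeatedly minimizes the quadratic Taylor model of $f$ over $k$-sparse vectors. All the combinatorial work is thus handed to a solver for sparse least squares, a problem for which strong exact methods exist [6]. Their analysis gives quadratic convergence near a sparse target, up to an error proportional to the gradient there. The neighborhood shrinks as the Hessian becomes ill-conditioned. The same iteration was later studied for network pruning [19], again locally, and assuming that $f$ has a sparse unconstrained minimizer. Newton hard-thresholding pursuit [21] converges from any starting point, but only to a stationary point.

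These results leave open the question on which the approach rests. *If we can solve sparse quadratic problems, how well can we solve (1)?* The classical Newton method is insensitive to conditioning, and one would hope that its sparse counterpart is too.

**Our contribution.** We answer this question with matching upper and lower bounds. None of them involves the condition number of the Hessian, the dimension, or the accuracy $\epsilon$.

| Assumption on $f$ | Overhead achieved | Overhead necessary |
|---|---|---|
| $H\preceq\nabla^2f\preceq\chi H$, with $\chi>1$ | $\lceil\chi\rceil$ | $\lceil\chi\rceil-\eta$ |
| Third derivative at most $D$ times the second | $\lceil3D+6\rceil$ | order $1+D$ |
| $m$-strongly convex, $\gamma$-Lipschitz Hessian, initial distance $R$ | $O(1+\sqrt{\gamma R/m})$ | order $1+\sqrt{\gamma R/m}$ |
| The same, with $0<\gamma R/m\le1/20$ | $2$ | $2-\eta$ |

Here $\eta>0$ is arbitrary. As in the outer loop of NTGP, the upper bounds count calls to a sparse quadratic solver. The lower bounds are unconditional and apply to every algorithm that queries $f$ polynomially many times.

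The main new idea is a reflection. We run the damped Newton method from a point $z$ toward the set $2\Omega_k-z$, and stop when the weight of the starting point has fallen to one half. At that moment $z$ cancels, so the iterate is sparse. The error caused by the reflection is bounded by a linear function of the unknown optimum, and so it provides a cutting plane.

**Related techniques.** The closest earlier method is the averaged projected gradient method of Ding, Zhang and Chen [7], which builds on [1]. It averages Euclidean projections onto low-rank matrices and has overhead $O(\kappa\log\kappa)$. Carried over to a fixed metric $H$, their argument would give $O(\chi\log\chi)$, which is exponential in the margin for logistic regression. Our fixed-metric step is a greedy form of Maurey's sampling argument [15]; see also [13]. Our regularity conditions are variants of Hessian stability [11] and of Bach's self-concordance condition [5]. Algorithm 3 uses the contracting Newton steps of Doikov and Nesterov [8], and a midpoint test in the spirit of Audibert's star estimator [2]. The lower bound hides a planted solution, as in submodular maximization [18], and uses the row–column encoding of polynomials from [16].

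**Notation.** We write $\|x\|$ for the Euclidean norm and $\|x\|_B^2=x^\top Bx$ for $B\succeq0$. The vector $\mathcal H_k(x)$ keeps the $k$ entries of $x$ of largest magnitude. We put $\Omega-\Omega=\{x-y:x,y\in\Omega\}$. The quadratic model at $x$ with curvature $B$ is

$$Q_B(y;x):=f(x)+\nabla f(x)^\top(y-x)+\tfrac12\|y-x\|_B^2 .$$

A *call* is one minimization of a convex quadratic over $\Omega_k$. Arithmetic is exact.

## 2. Reflected Newton Pursuit

We first describe the quadratic models that we use. We then present RNP and its guarantee, two variants that need fewer calls, and an application.

### 2.1. Quadratic models

**Definition 1 (Relative Quadratic Model).** *Let $\chi\ge1$. The function $f$ has a Relative Quadratic Model with constant $\chi$ ($\chi$-RQM) if for each $x\in\Omega$ we can compute $B(x)\succeq0$ such that, for all $y\in\Omega$,*

$$f(y)\ge Q_{B(x)/\chi}(y;x),\tag{2}$$

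$$f(y)\le Q_{B(x)}(y;x).\tag{3}$$

*It has a* short-step *$\chi$-RQM if (2) holds for all $y\in\Omega$, and (3) holds for those $y\in\Omega$ with $y-x\in\chi^{-1}(\Omega-\Omega)$.*

The definition never compares curvature in different directions, and $B(x)$ may be singular. For instance, if $\ell$ has condition number $\chi$, then $f(x)=\ell(Ax)$ has a $\chi$-RQM for every matrix $A$.

**Proposition 1.** *(a) If $H\preceq\nabla^2f\preceq\chi H$ on $\Omega$ with $H\succeq 0$, then $B(x)=\chi H$ gives a $\chi$-RQM.*

*(b) Suppose that $f$ is three times continuously differentiable and*

$$|\nabla^3f(x)[h,h,h]|\le D\,h^\top\nabla^2f(x)h\qquad\text{for all }x\in\Omega,\ h\in\Omega-\Omega.\tag{4}$$

*Then $B(x)=2\nabla^2f(x)$ gives a short-step $(D+2)$-RQM.*

See Appendix A.1 for the proof.

### 2.2. The RNP algorithm

RNP has two levels. The inner level, Algorithm 1, starts from an *anchor* $z\in\Omega$, which may be dense. Option I is for a $\chi$-RQM and keeps the model at $z$ fixed. Option II is for a short-step $\chi$-RQM and rebuilds the model at each step.

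> **Algorithm 1: Pursuit from an anchor $z$.** Set $x_0=z$.
>
> *Option I.* Let $N=\lceil\chi\rceil$. For $j=0,\dots,N-1$, let $x_{j+1}$ minimize $Q_{B(z)}(\cdot\,;z)$ over
> $$\{x_j+(y-z)/N:\ y\in\Omega_k\}.$$
> Put $\xi=-\frac1N\sum_{j<N}B(z)(x_j-z)$.
>
> *Option II.* Let $N=\lceil3\chi\rceil$ and $\alpha=1-2^{-1/N}$. For $j=0,\dots,N-1$, let $x_{j+1}$ minimize $Q_{B(x_j)}(\cdot\,;x_j)$ over
> $$\{(1-\alpha)x_j+\alpha(2y-z):\ y\in\Omega_k\}.$$
> Put $\xi=\frac12\nabla f(z)-\sum_{j<N}\alpha(1-\alpha)^{N-1-j}\big[\nabla f(x_j)+2\alpha B(x_j)(x_j-z)\big]$.
>
> **Output:** the candidate $x_N$ and the vector $\xi$.

Each step is one call. The outer level, Algorithm 2, chooses the anchors by the ellipsoid method. For this we assume that $\Omega$ has a separation oracle, lies in a known ball $E_0$ of radius $r_{\rm out}$, and contains a ball of radius $r_{\rm in}>0$.

> **Algorithm 2: Reflected Newton Pursuit (RNP).** For $t=1,\dots,T$, let $z$ be the center of $E_{t-1}$.
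>
> (S1) If $z\notin\Omega$, take $\xi\ne0$ with $\xi^\top(y-z)\le0$ for all $y\in\Omega$.
>
> (S2) If $z\in\Omega$, run Algorithm 1 to obtain a candidate and $\xi$. Stop if $\xi=0$.
>
> (S3) Let $E_t$ be the smallest ellipsoid containing $\{y\in E_{t-1}:\xi^\top(y-z)\le0\}$.
>
> **Output:** the candidate with the smallest value of $f$.

### 2.3. Sparsity analysis

The following lemma shows that the output of Algorithm 1 behaves like the value and subgradient of a convex function, although $\Omega_k$ is not convex.

**Lemma 1.** *Suppose that $f$ has a $\chi$-RQM and Option I is used, or a short-step $\chi$-RQM and Option II is used. For every $z\in\Omega$, the candidate $x_N$ is a convex combination of $N$ points of $\Omega_k$, and*

$$f(y)\ge f(x_N)+\xi^\top(y-z)\qquad\text{for all }y\in\Omega_k.\tag{5}$$

Let $G$ bound $|\nabla f(x)^\top h|$ and $\|h\|^2_{B(x)}$ over $x\in\Omega$ and $h\in\Omega-\Omega$. We can now state the main result.

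**Theorem 1.** *Let $0<\epsilon\le G$ and*

$$T>2p(p+1)\ln\frac{2G\,r_{\rm out}}{\epsilon\, r_{\rm in}}.$$

*In each of the following cases, RNP makes at most $NT$ calls and returns $x\in\Omega$ with $f(x)\le f_k^*+\epsilon$.*

*(a) If $f$ has a $\chi$-RQM and Option I is used, then $\|x\|_0\le\lceil\chi\rceil k$.*

*(b) If $f$ has a short-step $\chi$-RQM and Option II is used, then $\|x\|_0\le\lceil3\chi\rceil k$.*

Both statements are proved in Appendix A.2.

**Remark 1.** *Theorem 1 compares with the global optimum of (1). It needs no initialization, no sparse eigenvalue condition, and no smallness of the gradient at the optimum. The proof uses only the compactness of $\Omega_k$, so it applies equally to any other non-convex model class over which quadratics can be minimized.*

**Remark 2.** *Under a short-step $\chi$-RQM, damped Newton steps halve the error in $O(\chi)$ iterations. Each step adds $k$ non-zeros, so plain damping has overhead $O(\chi\log(1/\epsilon))$. Part (b) says that the support needed to halve the error once suffices for every accuracy.*

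### 2.4. Dimension-free and quadratic rates

RNP evaluates $f$ at dense points, and its number of calls depends on $p$. Both features can be removed at the price of a logarithm in the overhead.

Let $\tau=1/\chi$, $J=\lceil\chi\ln(9\chi)\rceil$ and $\omega=(1-\tau)^J$. A *phase* starts at a point $x_0$ and takes $J$ steps, in which $x_{j+1}$ minimizes $Q_{B(x_j)}(\cdot\,;x_j)$ over $(1-\tau)x_j+\tau\Omega_k$. It records the points

$$x_0,\qquad x_J,\qquad x_J+\tfrac\tau2(x_0-x_J),\qquad x_0^+=\frac{x_J-\omega x_0}{1-\omega}.$$

The next phase starts at $x_0^+$, from which $x_0$ has been eliminated.

**Theorem 2.** *Suppose that $f$ has a short-step $\chi$-RQM. Start from a point of $\Omega_k$ with value at most $f_k^*+\Delta_0$, and let $0<\epsilon\le\Delta_0$. All points visited are $2Jk$-sparse. After $O(\chi\log(2\chi\Delta_0/\epsilon))$ calls, some recorded point has value at most $f_k^*+\epsilon$.*

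The proof, in Appendix A.3, uses (2) and (3) only at $2Jk$-sparse points.

We next consider the setting of [20]. We keep its restricted strong convexity and restricted Lipschitz Hessian assumptions, and drop its bound on the restricted condition number.

**Definition 2.** *A twice continuously differentiable function is $(s,m,\gamma)$-regular if its restriction to every coordinate subspace of dimension at most $s$ is $m$-strongly convex and has a $\gamma$-Lipschitz Hessian.*

In Algorithm 3, $\Omega$ always denotes the ball with the current center $z$ and radius $r$.

> **Algorithm 3: Pursuit on shrinking balls.** Set $z=x^{(0)}$ and $r=R$.
>
> (S1) While $\gamma r/m>1/20$, do the following. Put $J=1+\lceil48\sqrt{\gamma r/m}\rceil$ and $x_0=z$. For $j=0,\dots,J-1$, let $\beta_j=3/(j+3)$ and let $x_{j+1}$ minimize $Q_{\nabla^2f(x_j)}(\cdot\,;x_j)$ over $(1-\beta_j)x_j+\beta_j\Omega_k$. Record $x_J$, and set
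> $$z\leftarrow\mathcal H_k\Big(\textstyle\sum_{j<J}j^2x_j\big/\sum_{j<J}j^2\Big),\qquad r\leftarrow r/2.$$
>
> (S2) Put $z_0=z$. For $t=0,1,\dots$, let $z_{t+1}$ minimize $Q_{\nabla^2f(z_t)}(\cdot\,;z_t)$ over $\Omega_k$. Let $w_t$ minimize $Q_{\nabla^2f(z_t)+(\gamma r/3)I}(\cdot\,;z_t)$ over $(z_t+\Omega_k)/2$. Record $z_t$ and $w_t$.
>
> **Output:** the best recorded point.

**Theorem 3.** *Let $x^{(0)}$ and $\bar x$ be $k$-sparse with $\|x^{(0)}-\bar x\|\le R$. Put $N=2$ if $\gamma R/m\le1/20$, and $N=1+\lceil48\sqrt{\gamma R/m}\rceil$ otherwise. Suppose that $f$ is $(s,m,\gamma)$-regular with $s=\max(N,3)k$. Then after*

$$O\Big(1+\sqrt{\gamma R/m}+\log\log\big(4+\tfrac{m^3}{\gamma^2\epsilon}\big)\Big)$$

*calls, Algorithm 3 returns an $Nk$-sparse $x$ with $f(x)\le f(\bar x)+\epsilon$.*

Appendix A.4 contains the proof.

**Remark 3.** *The sequence $z_t$ in (S2) is NTGP restricted to a ball. The proof gives a dichotomy: either $z_t$ converges quadratically to $\bar x$ itself, or some $2k$-sparse midpoint $w_t$ is at least as good as $\bar x$. This is why there is no error floor, even when $\nabla f(\bar x)$ is large.*

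### 2.5. The quadratic subproblem

Theorem 1 tolerates an inexact solver. Suppose that each call returns a $k'$-sparse point of $\Omega$ whose value exceeds the minimum over $\Omega_k$ by at most $\epsilon'$. Each step in the proof of Lemma 1 then loses at most $\epsilon'$. Theorem 1 therefore holds with sparsity $Nk'$ and accuracy $\epsilon+N\epsilon'$. Any guarantee of this form for sparse quadratic problems thus transfers to general losses.

A ball constraint can be handled by an ordinary best-subset solver, through a standard Lagrangian argument.

**Proposition 2.** *Let $Q$ be a convex quadratic, and let $Q^*$ be its minimum over $k$-sparse vectors of norm at most $R$. A $2k$-sparse $y$ with $\|y\|\le R$ and $Q(y)\le Q^*+\epsilon'$ can be found by solving $O(\log(2+R\|\nabla Q(0)\|/\epsilon'))$ problems of the form $\min_{\|y\|_0\le k}Q(y)+\nu\|y\|^2$.*

The proof is in Appendix A.5.

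**Computational cost.** Apart from the calls, our algorithms perform polynomially many arithmetic operations and oracle evaluations. The calls themselves are NP-hard in general. This cannot be avoided, since the case $\chi=1$ of Theorem 1 is sparse least squares.

### 2.6. Example: sparse logistic regression

Given features $u_i\in\mathbb R^p$, labels $v_i\in\{\pm1\}$ and $\lambda\ge0$, let

$$f(w)=\frac1n\sum_{i=1}^n\log\big(1+e^{-2v_iu_i^\top w}\big)+\frac\lambda2\|w\|^2 .$$

Suppose that $|u_i^\top w|\le b$ for all $i$ and all $w\in\Omega$. The function $\ell(t)=\log(1+e^{-t})$ satisfies $|\ell'''|\le\ell''$, and $|2u_i^\top h|\le4b$ on $\Omega-\Omega$. So (4) holds with $D=4b$, and Proposition 1(b) and Theorem 1(b) give the following.

**Corollary 1.** *For arbitrary data and every $\epsilon>0$, RNP finds $w$ with $f(w)\le f_k^*+\epsilon$ and $\|w\|_0\le\lceil12b+6\rceil k$. Each call is a weighted least-squares problem over $\Omega_k$ on the same features, with a ridge term if $\lambda>0$.*

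To compete with all $k$-sparse vectors of norm at most $R$, take $b=R\max_i\|\mathcal H_{2k}(u_i)\|$ and $\Omega=\{w:\|w\|\le R,\ \max_i|u_i^\top w|\le b\}$. This set contains every $2k$-sparse vector of the ball. By Proposition 2, a solver without side constraints then suffices, at twice the sparsity.

Short steps are essential here. Take a single sample, $f(w)=\log(1+e^{-2w})$ on $[-b,b]$. At $x=b$, condition (2) forces $B/\chi\le\cosh^{-2}b$, and (3) with $y=-b$ forces $B\ge(\tanh b)/b$. Every full RQM therefore has $\chi\ge\sinh(2b)/(2b)$. Following the Hessian with short steps reduces this exponential bound to a linear one.

## 3. Lower Bounds

We now show that the overheads of Theorems 1 and 3 are optimal in the sense of the table in §1. A *query* at $x\in\mathbb R^p$ returns $f(x)$ and the derivatives of all orders at $x$. Algorithms may be randomized and have unlimited computing power, so sparse quadratic problems cost them nothing.

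**Theorem 4.** *Fix an integer $N\ge2$ and $\eta\in(0,1]$. Consider infinitely differentiable, $m$-strongly convex functions on $\mathbb R^p$ with $\gamma$-Lipschitz Hessian, with $\Omega=\{x:\|x\|\le R\}$. Fix one of the following classes.*

*(a) For a given $\chi>N-1$: those with $H\preceq\nabla^2f\preceq\chi H$ everywhere, where $H$ is known to the algorithm.*

*(b) Those with $\gamma R/m\le1056N^2$ that satisfy (4) with $D=64N$.*

*(c) For $N=2$ and a given $\mu>0$: those with $\gamma R/m\le\mu$.*

*There are constants $c,\epsilon>0$ with the following property. Let $q$ be a prime, let $d$ be an integer with $2\le d\le cq$, and put $k=2q$ and $p=2q^{d+1}$. For every algorithm that makes at most $c\,p^{d/2}$ queries, the class contains an $f$ on which the output satisfies*

$$\|x\|_0\le(N-\eta)k\quad\text{and}\quad f(x)\le f_k^*+\epsilon$$

*with probability at most $1/2$.*

The proof is in Appendix A.6.

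**Remark 4.** *With $d=\lfloor cq\rfloor$ the bound is $p^{\Omega(k)}$, the order of exhaustive search in the exponent. With $d$ a large constant, it exceeds any given polynomial in $p$, while $p$ stays polynomial in $k$. The hard instances have $\log G=O(p\log p)$, so RNP solves them with polynomially many queries.*

**Remark 5.** *Taking $N=\lceil\chi\rceil$ in (a) shows that the optimal overhead is exactly the step function $\lceil\chi\rceil$. In particular, it jumps from $1$ to $2$ as soon as $f$ may differ from a quadratic, however slightly. By (c), a method that keeps its iterates $k$-sparse, as NTGP does, cannot in general reach $f_k^*$ with polynomially many queries, even from a good starting point.*

## 4. Conclusions

Sparse convex optimization reduces to sparse quadratic optimization, and the cost in sparsity is set by how the Hessian varies rather than by how it is conditioned. We determined this cost exactly for relatively bounded Hessians. We determined it up to constants for Lipschitz Hessians and for the class (4), which contains the logistic loss. The lower bounds concern these classes under black-box access, not the logistic loss in particular. It remains open whether the logarithm in the overhead of Theorem 2 is needed when the number of calls must be dimension-free.

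## A. Technical Proofs

### A.1. Proof of Proposition 1

*Proof.* For $x,y\in\Omega$, let $\phi(s)=f(x+s(y-x))$. Taylor's formula gives

$$f(y)-f(x)-\nabla f(x)^\top(y-x)=\int_0^1(1-s)\phi''(s)\,ds,$$

from which part (a) is immediate.

For part (b), note that $\frac12\|y-x\|^2_{B(x)}=\phi''(0)$. By (4) we have $|\phi'''|\le D\phi''$, so

$$\phi''(s)\ge e^{-Ds}\phi''(0)\ge(1-s)^D\phi''(0).$$

The integral is thus at least $\phi''(0)/(D+2)$, which is (2). If $y-x\in(D+2)^{-1}(\Omega-\Omega)$, then (4) gives $|\phi'''|\le\phi''$. The integral is then at most $\phi''(0)\int_0^1(1-s)e^s\,ds=(e-2)\phi''(0)$, which gives (3). □

### A.2. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Let $y_j\in\Omega_k$ be the point selected at step $j$, and fix any $y\in\Omega_k$.

**Option I.** We have $x_N=\frac1N\sum_{j<N}y_j\in\Omega$. Write $B=B(z)$, $g=\nabla f(z)$ and $Q=Q_B(\cdot\,;z)$. By the choice of $x_{j+1}$,

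$$Q(x_{j+1})\le Q\Big(x_j+\frac{y-z}N\Big)=Q(x_j)+\frac1N\big[g+B(x_j-z)\big]^\top(y-z)+\frac{\|y-z\|_B^2}{2N^2}.$$

Sum over $j$, and use (3) and $Q(x_0)=f(z)$:

$$f(x_N)\le Q(x_N)\le f(z)+g^\top(y-z)+\frac{\|y-z\|_B^2}{2N}-\xi^\top(y-z).$$

Since $N\ge\chi$, the first three terms on the right sum to at most $f(y)$ by (2). This proves (5).

**Option II.** By induction,

$$x_j=\big(2(1-\alpha)^j-1\big)z+\sum_{i<j}2\alpha(1-\alpha)^{j-1-i}y_i .$$

The coefficients sum to one. They are non-negative for $j\le N$, because $(1-\alpha)^N=1/2$. Hence every $x_j$ lies in $\Omega$, and $x_N$ is a convex combination of $y_0,\dots,y_{N-1}$.

We have $\alpha\le(\ln2)/N\le1/(4\chi)$. Therefore

$$x_{j+1}-x_j=2\alpha\Big(y_j-\frac{z+x_j}2\Big)\in\chi^{-1}(\Omega-\Omega),$$

and (3) applies to each step.

Write $B=B(x_j)$, $g=\nabla f(x_j)$, $a=y-x_j$ and $e=z-x_j$. The step corresponding to $y$ is $\alpha(2a-e)$, and $a-e=y-z$. Moreover,

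$$\|2a-e\|_B^2=4\|a\|_B^2-4e^\top B(y-z)-3\|e\|_B^2 .$$

By (3) and the choice of $x_{j+1}$,

$$\begin{aligned}
f(x_{j+1})&\le f(x_j)+\alpha g^\top(2a-e)+\tfrac{\alpha^2}2\|2a-e\|_B^2\\
&\le f(x_j)+\alpha\big[g^\top a+2\alpha\|a\|_B^2\big]+\alpha\big[g-2\alpha Be\big]^\top(y-z)\\
&\le(1-\alpha)f(x_j)+\alpha f(y)+\alpha\big[g+2\alpha B(x_j-z)\big]^\top(y-z).
\end{aligned}$$

The last line uses (2) and $2\alpha\le1/(2\chi)$. Unrolling this recursion gives

$$f(x_N)\le\tfrac12f(z)+\tfrac12f(y)+\big[\tfrac12\nabla f(z)-\xi\big]^\top(y-z).$$

Since $f(z)+\nabla f(z)^\top(y-z)\le f(y)$, we obtain (5). □

*Proof of Theorem 1.* The sparsity bounds follow from Lemma 1. If the algorithm stops with $\xi=0$, then (5) gives $f(x_N)\le f_k^*$.

Otherwise, suppose that no candidate has value at most $f_k^*+\epsilon$, and let $\bar x$ solve (1). By (5), every cut made in (S2) satisfies $\xi^\top(\bar x-z)<-\epsilon$. By the definition of $G$ and the Cauchy–Schwarz inequality, it also satisfies $|\xi^\top h|\le2G$ for $h\in\Omega-\Omega$. So the set

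$$S=\bar x+\frac{\epsilon}{2G}(\Omega-\bar x)\subseteq\Omega$$

survives all these cuts. It survives the cuts in (S1) as well, and hence $S\subseteq E_T$.

A central cut multiplies the volume of the ellipsoid by at most $e^{-1/(2(p+1))}$ [9]. Thus

$$\Big(\frac{\epsilon\, r_{\rm in}}{2G}\Big)^p\le e^{-T/(2(p+1))}\,r_{\rm out}^p ,$$

which contradicts the choice of $T$. □

### A.3. Proof of Theorem 2

*Proof.* The point $x_0^+$ is a convex combination of the $J$ points of $\Omega_k$ selected in the phase. So each phase starts at a $Jk$-sparse point of $\Omega$ and visits only $2Jk$-sparse points.

Let $\Delta(x)=f(x)-f_k^*$, and let $\bar x$ solve (1). We may assume that $\Delta>0$ at all recorded points. Fix a phase, and put $\delta=\Delta(x_0)$ and $x=x_J$. By (3), comparison with $\bar x$, and (2),

$$f(x_{j+1})\le f(x_j)+\tau\Big[\nabla f(x_j)^\top(\bar x-x_j)+\tfrac\tau2\|\bar x-x_j\|^2_{B(x_j)}\Big]\le(1-\tau)f(x_j)+\tau f_k^* .$$

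Since $\omega\le\tau/9$, this gives $\Delta(x)\le\tau\delta/9$.

Put $a=\nabla f(x)^\top(x_0-x)$ and $b=\|x_0-x\|^2_{B(x)}$. Apply (2) to $x_0$, and (3) to $x+\frac\tau2(x_0-x)$. We obtain

$$a+\frac{\tau b}2\le\delta,\qquad -a\le\frac{2\Delta(x)}\tau+\frac{\tau b}4\le\frac\delta4+\frac{\tau b}4 .$$

Adding these gives $\tau b\le5\delta$, and then $-a\le3\delta/2$.

Now $x_0^+=x-\omega'(x_0-x)$, where $\omega'=\omega/(1-\omega)\le\tau/8$. By (3),

$$\Delta(x_0^+)\le\Delta(x)-\omega'a+\tfrac12\omega'^2b\le\Big(\frac19+\frac3{16}+\frac5{128}\Big)\tau\delta\le\frac{\delta}{2\chi}.$$

Hence $\lceil\ln(\Delta_0/\epsilon)/\ln(2\chi)\rceil$ phases suffice, each with $J$ calls. □

### A.4. Proof of Theorem 3

*Proof.* Let $\Delta(x)=f(x)-f(\bar x)$. All recorded points are $Nk$-sparse, and we may assume that $\Delta>0$ at each of them. Every estimate below takes place in a coordinate subspace of dimension at most $s$. In such a subspace, the Taylor model at $x$ has error at most $\frac\gamma6\|y-x\|^3$ at $y$, and its gradient has error at most $\frac\gamma2\|y-x\|^2$.

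**Step (S1).** We show that each round preserves $\|z-\bar x\|\le r$. The points $x_j$ and $\bar x$ lie in $\Omega$, so every admissible step has length at most $2r\beta_j$. Compare $x_{j+1}$ with $(1-\beta_j)x_j+\beta_j\bar x$. The Taylor bound, used twice, and strong convexity give

$$\Delta(x_{j+1})\le(1-\beta_j)\Delta(x_j)-\frac m2\beta_j(1-\beta_j)\|x_j-\bar x\|^2+\frac83\gamma r^3\beta_j^3 .$$

Let $A_j=j(j+1)(j+2)$. Then $A_{j+1}(1-\beta_j)=A_j$, $A_j\beta_j\ge3j^2$ and $A_{j+1}\beta_j^3\le27$. Multiplying by $A_{j+1}$ and summing yields

$$A_J\Delta(x_J)+\frac{3m}2\sum_{j<J}j^2\|x_j-\bar x\|^2\le72\gamma r^3J .$$

Let $\hat x$ be the weighted average formed in (S1). Since $\Delta(x_J)>0$ and $\sum_{j<J}j^2\ge J(J-1)^2/3$, Jensen's inequality gives

$$\|\hat x-\bar x\|^2\le\frac{144\gamma r^3}{m(J-1)^2}\le\frac{r^2}{16}.$$

As $\bar x$ is $k$-sparse, $\|\mathcal H_k(\hat x)-\bar x\|\le2\|\hat x-\bar x\|\le r/2$. Each round makes $O(\sqrt{\gamma r/m})$ calls and halves $r$, so (S1) makes $O(\sqrt{\gamma R/m})$ calls in total.

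**Step (S2).** Now $\gamma r\le m/20$. Put $e_t=\|z_t-\bar x\|$, so that $e_0\le r$ and $e_t\le2r$. Every $w\in(z_t+\Omega_k)/2$ has $\|w-z_t\|\le r$. The model that defines $w_t$ therefore lies between $f(w)$ and $f(w)+\frac{\gamma r}3\|w-z_t\|^2$. Comparing with $w=(z_t+\bar x)/2$ gives

$$0<\Delta(w_t)\le\frac12\Delta(z_t)-\frac m8e_t^2+\frac{\gamma r}{12}e_t^2 ,$$

and hence

$$me_t^2\le5\Delta(z_t).\tag{6}$$

Let $E=f-Q_{\nabla^2f(z_t)}(\cdot\,;z_t)$. By the choice of $z_{t+1}$, we have $\Delta(z_{t+1})\le E(z_{t+1})-E(\bar x)$. Integrating the gradient of $E$ along the segment from $\bar x$ to $z_{t+1}$ gives

$$\Delta(z_{t+1})\le\frac\gamma2e_{t+1}\int_0^1(e_t+\theta e_{t+1})^2d\theta=\frac\gamma2e_{t+1}\Big(e_t^2+e_te_{t+1}+\frac{e_{t+1}^2}3\Big).\tag{7}$$

Combine (6) at $t+1$ with (7):

$$e_{t+1}\le\frac{5\gamma}{2m}\Big(e_t^2+\frac83re_{t+1}\Big)\le\frac{5\gamma}{2m}e_t^2+\frac{e_{t+1}}3 .$$

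Thus $e_{t+1}\le4\gamma e_t^2/m$. Since $4\gamma e_0/m\le1/5$, we get $e_t\le\frac m{4\gamma}5^{-2^t}$. By (7), $\Delta(z_{t+1})\le m^3\gamma^{-2}\,5^{-3\cdot2^t}$, which proves the bound on the number of calls. □

### A.5. Proof of Proposition 2

*Proof.* For $\nu>0$, let $y_\nu$ solve the penalized problem. Then

$$Q(y_\nu)+\nu(\|y_\nu\|^2-R^2)\le Q^*.\tag{8}$$

Comparison with $y=0$ shows that $\|y_\nu\|\le\|\nabla Q(0)\|/\nu$.

Let $\nu_0=\epsilon'/R^2$. If $\|y_{\nu_0}\|\le R$, then $y_{\nu_0}$ will do, by (8). Otherwise, bisection on $[\nu_0,\|\nabla Q(0)\|/R]$ finds $\nu_1<\nu_2\le\nu_1+\nu_0$ with $\|y_{\nu_1}\|>R\ge\|y_{\nu_2}\|$.

Choose $\theta\in[0,1]$ with $\theta\|y_{\nu_1}\|^2+(1-\theta)\|y_{\nu_2}\|^2=R^2$, and let $y=\theta y_{\nu_1}+(1-\theta)y_{\nu_2}$. By convexity and (8), $\|y\|\le R$ and

$$Q(y)\le Q^*+(\nu_2-\nu_1)(1-\theta)(R^2-\|y_{\nu_2}\|^2)\le Q^*+\epsilon'.\qquad\square$$

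### A.6. Proof of Theorem 4

We build a quadratic $f_0$ for which non-zeros are useful only in whole blocks of size $k$. We then lower its curvature along one hidden block.

**The blocks.** Consider the $k=2q$ rows and columns of the grid $\mathbb F_q^2$, and call them *lines*. The coordinates of $\mathbb R^p$ are the pairs $(\ell,P)$, where $\ell$ is a line and $P$ is a univariate polynomial over $\mathbb F_q$ of degree less than $d$. Let $C$ be the matrix of the linear constraints

$$\sum_{P:\,P(j)=a}x_{({\rm row}\ i,\,P)}-\sum_{P:\,P(i)=a}x_{({\rm column}\ j,\,P)}=0\qquad(i,j,a\in\mathbb F_q).\tag{9}$$

Each column of $C$ has exactly $q$ non-zero entries, all equal to $\pm1$. Let $g=k^{-1/2}(1,\dots,1)^\top$.

Each bivariate polynomial of degree less than $d$ in each variable defines a *block* $u\in\mathbb R^p$. On every line, $u$ has the entry $k^{-1/2}$ at the restriction of the polynomial to that line, and zeros elsewhere. There are $q^{d^2}\ge p^{d/2}$ blocks, and each satisfies

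$$\|u\|_0=k,\qquad\|u\|=1,\qquad g^\top u=1,\qquad Cu=0.$$

**Lemma 2.** *Let $\delta>0$ and $d/q\le\delta^2/2$. For any $x$, at most $2/\delta^2$ blocks satisfy $u^\top x>\delta\|x\|$.*

*Proof.* Two distinct bivariate polynomials have the same restriction on at most $d-1$ rows and at most $d-1$ columns. So distinct blocks have inner product at most $d/q$. If $M$ blocks satisfy the inequality, their sum has norm at least $M\delta$. Hence $M^2\delta^2\le M+M^2\delta^2/2$. □

For $\zeta\in(0,1/4]$, put $\Lambda=p(pq)^p/\zeta$ and

$$H_0=I+\Lambda C^\top C,\qquad f_0(x)=\tfrac12x^\top H_0x-g^\top x.$$

**Lemma 3.** *Let $L=\lceil N/\zeta\rceil$, and suppose that $L^2d\le\eta q/N$. If $\|x\|_0\le(N-\eta)k$, then*

$$f_0(x)\ge-\frac{N-1}{2(1-\zeta)}-\zeta .\tag{10}$$

*Proof.* First suppose that $Cx=0$. Let $n_\ell$ be the number of non-zeros of $x$ on line $\ell$. Call $\ell$ *small* if $n_\ell\le N-1$, and *light* if $n_\ell\le L$. Since $\sum_\ell n_\ell\le(N-\eta)k$, at least $\eta k/N$ lines are small, and at most $\zeta k\le q/2$ lines are not light. By symmetry we may assume that at least $\eta q/N$ rows are small.

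Consider a light column $j$. The polynomials in its support take pairwise distinct values at all but at most $\binom L2(d-1)<\eta q/N$ points. So they take distinct values at the index $i$ of some small row. For this pair $(i,j)$, the second sum in (9) is non-zero for exactly $n_{{\rm column}\,j}$ values of $a$. The first sum is non-zero for at most $N-1$ values. Hence column $j$ is small.

There are at least $q/2\ge\eta q/N$ light columns, and we have just shown that they are all small. The same argument with rows and columns exchanged shows that all light rows are small. So at least $(1-\zeta)k$ lines are small.

Summing (9) over $a$ shows that the entries of $x$ have the same sum on every line. This sum is $t/\sqrt k$, where $t=g^\top x$. The Cauchy–Schwarz inequality on each small line gives $\|x\|^2\ge(1-\zeta)t^2/(N-1)$. Therefore

$$f_0(x)\ge\frac{(1-\zeta)t^2}{2(N-1)}-t\ge-\frac{N-1}{2(1-\zeta)}.\tag{11}$$

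Now let $x$ be arbitrary, with support $F$, and let $C_F$ consist of the corresponding columns of $C$. The matrix $C_F^\top C_F$ is integral and positive semidefinite, with trace at most $pq$. The product of its non-zero eigenvalues is a positive integer, so each of them is at least $(pq)^{-p}$.

Within $\mathbb R^F$, write $x=x'+x''$ with $x'\in\ker C_F$ and $x''\perp\ker C_F$. Then $f_0(x)=f_0(x')+f_0(x'')$. The first term obeys (11). Since $\|g\|^2\le p$, the second satisfies

$$f_0(x'')\ge\frac{p}{2\zeta}\|x''\|^2-\sqrt p\,\|x''\|\ge-\zeta.\qquad\square$$

*Proof of Theorem 4.* **The planted functions.** Let $\beta\in(0,1)$, $\omega\in(0,1/4]$ and $\delta\in(0,1]$ be parameters with $m:=1-\beta(1+\delta)^2>0$. Take a smooth $\vartheta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\sigma(t)=\exp(-\int_0^{t/\omega}\vartheta)$. Then

$$\sigma=1\text{ on }(-\infty,0],\qquad|\sigma'|\le\sigma/\omega,\qquad\int_0^\infty\sigma\le2\omega .$$

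Define $\psi$ by $\psi''=\beta(1-\sigma)$ and $\psi=0$ on $(-\infty,0]$. For $t\ge0$ we have $0\le\psi'(t)\le\beta t$ and $\psi(t)\ge\beta(t^2/2-2\omega t)$. For each block $u$, let

$$f_u(x)=f_0(x)-\psi(\tau_u(x)),\qquad\tau_u(x)=u^\top x-\delta\sqrt{1+\|x\|^2}.$$

**Regularity.** Write $\varrho=\sqrt{1+\|x\|^2}$. The derivatives of $\tau=\tau_u$ along a unit vector $h$ satisfy

$$|\tau'|\le1+\delta,\qquad-\delta/\varrho\le\tau''\le0,\qquad|\tau'''|\le3\delta/\varrho^2 .$$

Also $\psi'(\tau)\le\beta\varrho$ and $H_0\succeq I$. The chain rule therefore gives

$$m\,h^\top H_0h+\beta\sigma(\tau)\tau'^2\le h^\top\nabla^2f_u\,h\le(1+\beta\delta)\,h^\top H_0h,\tag{12}$$

$$|\nabla^3f_u[h,h,h]|\le\frac2\omega\,\beta\sigma(\tau)\tau'^2+9\beta\delta.\tag{13}$$

Thus $f_u$ is $m$-strongly convex and has a bounded third derivative.

If $\omega=1/4$ and $9\delta\le m$, the right side of (13) is at most $33\beta$. A symmetric trilinear form on a Euclidean space attains its norm on the diagonal, so we may then take $\gamma=33\beta$. By (12), the right side of (13) is also at most $8h^\top\nabla^2f_uh$. So (4) holds on the ball of radius $R$ with $D=16R$.

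**The gap.** Put

$$R=\frac{1-2\omega\beta}{1-\beta},\qquad\Gamma=\frac{(1-2\omega\beta)^2}{1-\beta}.$$

The point $Ru$ lies in $\Omega_k$, and $f_u(Ru)=R^2/2-R-\psi(R-\delta\sqrt{1+R^2})$ does not depend on $q$ or $d$. As $\delta\to0$, this value tends to

$$R^2/2-R-\psi(R)\le(1-\beta)R^2/2-(1-2\omega\beta)R=-\Gamma/2 .$$

In each case we choose $\beta$ and $\omega$ so that $\Gamma>N-1$, and so that $f_u$ belongs to the class for all small $\delta$.

(a) Take $\beta$ with $N-1<1/(1-\beta)<\chi$, and then $\omega$ so small that $\Gamma>N-1$. By (12), $H=mH_0$ works for small $\delta$.

(b) Take $\omega=1/4$ and $\beta=1-1/(4N)$. Then $\Gamma\ge N$ and $R\le4N$. For small $\delta$ we have $m\ge1/(8N)$. Hence $\gamma R/m\le1056N^2$ and $D\le64N$.

(c) Take $\omega=1/4$, so that $\Gamma=1+\beta^2/(4(1-\beta))>1$. For small $\delta$ we have $m\ge(1-\beta)/2$. Hence $\gamma R/m\le66\beta/(1-\beta)^2$, which is at most $\mu$ if $\beta$ is small.

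Let $\epsilon=(\Gamma-N+1)/4$. Fix $\delta$ and $\zeta$ so small that, in addition, $f_u(Ru)+\epsilon$ is less than the right side of (10). Finally, put

$$c=\min\{\delta^2/8,\ \eta/(NL^2)\}.$$

These constants do not depend on $q$ or $d$, and Lemmas 2 and 3 apply whenever $d\le cq$.

**Hiding the block.** The algorithm may know everything except $u$. Fix its random bits, and run it on $f_0$ within its query budget. Its queries and its output form at most $cp^{d/2}+1\le2cq^{d^2}$ points. Call a block $u$ *exposed* if $\tau_u>0$ at one of these points. By Lemma 2, the fraction of exposed blocks is at most $4c/\delta^2\le1/2$.

If $u$ is not exposed, then $f_u$ and $f_0$ agree at all these points, together with all their derivatives. The algorithm therefore returns the same output $x$ on $f_u$, and $f_u(x)=f_0(x)$. If $\|x\|_0\le(N-\eta)k$, Lemma 3 gives

$$f_u(x)>f_u(Ru)+\epsilon\ge\min_{\Omega_k}f_u+\epsilon .$$

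So the algorithm fails on at least half of the blocks. Averaging over the random bits yields a block $u$ on which it fails with probability at least $1/2$. □
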